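# Exact almost sure minimax constants for the censored conditional quantile on arbitrary compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional quantile function of known Hölder order $\beta>0$ from iid right censored data with $d$ covariates. The censoring time is independent of the lifetime and the covariates, and follow-up extends beyond the quantile. The design density, and the conditional density near the quantile, are continuous and positive. For every compact set $\Omega$ interior to the design cube, we find the best almost sure uniform rate and its minimax constant. The rate is $(\Lambda_n/n)^{\beta/(2\beta+d)}$, where $\Lambda_n=\log N(n^{-1/(2\beta+d)})+\log\log n$ and $N$ is the covering number of $\Omega$. An iterated logarithm rate is possible if and only if $N$ grows at most polylogarithmically. If one estimator must serve all such sets, the minimax constant is multiplied by exactly $2^{d/(2\beta+d)}$.

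*Mathematics Subject Classification:* 62G20, 62N02, 60F15.

*Keywords and phrases:* censored data, conditional quantile, covering number, exact constant, law of the iterated logarithm.

## 1. Introduction

Conditional quantiles give predictions that resist outliers, and they can be identified when censoring hides the upper tail of the response. For complete data, the almost sure behavior of kernel smoothers is well understood in two situations. At a fixed point it follows a law of the iterated logarithm (Hall [13]), and over an interval it follows a law of the logarithm (Einmahl and Mason [8]). These results describe particular estimators. Optimality among all estimators has mostly been studied through the maximal risk. For Gaussian regression on an interval, Korostelev [16] and Donoho [7] found the exact minimax constant in the uniform norm, and Bertin [3] and Gaïffas [11] treated random designs. In those lower bounds the unfavorable law changes with the sample size, so they do not determine what can hold almost surely under each fixed law.

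Under censoring, Beran [2] introduced the conditional product-limit estimator, and Dabrowska [5] obtained its uniform rates. Maillot and Viallon [17] proved exact laws of the logarithm for inverse probability weighted kernel estimators. Kong, Linton and Xia [14] and Kong and Xia [15] gave uniform Bahadur representations for local polynomial quantile estimators.

Our starting point is Theorem 1 of Ould-Saïd and Sadki [18]. For one covariate, a Lipschitz model and a compact set $\Omega$, it bounds the uniform error of a kernel quantile estimator by
$$O\big(\max\{(\log\log n/(nh))^{1/2},\,h\}\big)\quad\text{a.s.}$$
Their bandwidth condition forces $h\gg(\log\log n/n)^{1/4}$, so the maximum equals $h$. Their Remark 3 announces an iterated logarithm rate with exponent $2/5$ under second order smoothness. This raises the question of the best almost sure bound that any estimator can satisfy on a given compact set.

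Let $(X_i,T_i,C_i)$, $i\ge1$, be iid copies of $(X,T,C)$, with $X\in\mathbb R^d$. We observe $Z_i=(X_i,Y_i,\delta_i)$, where $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb I_{\{T_i\le C_i\}}$. Write $F(\cdot|x)$ for the conditional distribution function (df) of $T$ and $G$ for the df of $C$, and put $\overline F=1-F$ and $\overline G=1-G$. For a fixed $p\in(0,1)$, the target is
$$\xi(x)=\inf\{t:F(t|x)\ge p\}.$$

We answer the question in the censoring model of [18], where $C$ is independent of $(T,X)$. We assume a known Hölder order and the continuity, positivity and follow-up conditions of Section 3. Theorems 1 and 2 give the optimal rate and constant for every compact set interior to the design cube, from a single point to a set with interior. Theorem 3 gives the exact cost of not knowing the set in advance. We know of no earlier version of the constant for thin sets, or of Theorem 3, even for uncensored data.

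Several ideas are borrowed. The extremal problem defining the constant is Donoho's [7]. The variance correction is the augmentation of Robins and Rotnitzky [19], and the empirical process method follows [8]. Random signs at infinitely many scales were used for fixed-law lower bounds in $L^2$ by Antos, Györfi and Kohler [1]. An unavoidable iterated logarithm appears in Farrell's work on sequential tests [9]. Our combination of intervals across bandwidths is related to those in [6, 12].

Section 2 defines the estimators. Section 3 states the assumptions and main results, Section 4 gives applications, and Section 5 contains the proofs.

## 2. Definition of the Estimators

Let $\mathcal X=[0,1]^d$, and let $\Omega\subset(0,1)^d$ be compact and nonempty. Fix $\beta>0$ and put
$$\nu=\lceil\beta\rceil-1,\qquad\alpha=\beta-\nu,\qquad\gamma=\frac1{2\beta+d}.$$
Let $N(e)$ be the least number of balls of radius $e$ that cover $\Omega$, and set
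$$\Lambda_n=\log N(n^{-\gamma})+\log\log n.$$
For a convex set $U$, define the Hölder seminorm
$$[u]_U=\max_{|j|=\nu}\ \sup_{x\ne y\in U}\frac{|\partial^ju(x)-\partial^ju(y)|}{|x-y|^\alpha},$$
and write $[u]$ when $U=\mathbb R^d$. The constant in our results is
$$\kappa=\sup\{\psi(0):[\psi]\le1,\ \|\psi\|_2\le1\}.$$

A *kernel* is a Hölder continuous function $K$, supported in a ball $\mathbb B_K$ centered at $0$, such that
$$B_K:=\sup\Big\{\Big|u(0)-\int Ku\Big|:[u]_{\mathbb B_K}\le1\Big\}<\infty.$$
In particular, $\int KQ=Q(0)$ for every polynomial $Q$ of degree at most $\nu$.

Put
$$D_i(t)=\frac{\delta_i\mathbb I_{\{Y_i\le t\}}}{\overline G(Y_i)},\qquad R_i(t)=D_i(t)+\frac{\mathbb I_{\{Y_i>t\}}}{\overline G(t)}-1.$$
If $C$ is independent of $(T,X)$, $G$ is continuous and $\overline G(t)>0$, then
$$\mathbb E[D_i(t)|X_i]=F(t|X_i),\qquad\mathbb E[R_i(t)|X_i]=0.\tag{1}$$
We write $\hat D_i$ and $\hat R_i$ when $G$ is replaced by its Kaplan-Meier estimator $G_n$. Any undefined statistic is set to zero.

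**Preliminary estimates.** Let $U_x=\{z\in\mathcal X:|z-x|\le n^{-1/(4d)}\}$ and $e_n=1/\log n$. Let $F_n(t|x)$ be the average of $\hat D_i(t)$ over the $i\le n$ with $X_i\in U_x$, and let $\tilde\xi_n(x)=\inf\{t:F_n(t|x)\ge p\}$. Define
$$\ell_n(x)=\frac{\#\{i\le n:X_i\in U_x\}}{n|U_x|},\qquad f_n(x)=\frac{F_n(\tilde\xi_n(x)+e_n|x)-F_n(\tilde\xi_n(x)-e_n|x)}{2e_n},$$
$$\hat b_x(t)=\frac{1-p}{1-\min\{F_n(t|x),p\}},\qquad v_n(x)=\frac{1-p}{\ell_n(x)f_n^2(x)}\int\frac{d\hat b_x}{\overline G_n}.$$
Take a smooth probability density $\omega$ supported in the unit ball, and put
$$L_n=[\tilde\xi_n*e_n^{-d}\omega(\cdot/e_n)]_{[e_n,1-e_n]^d}.$$

**The estimator with bandwidth $h$.** Let $W_0(u)=(1-|u|)_+$. Among polynomials of degree at most $\nu$, let $Q_{x,h}$ minimize the convex criterion
$$\sum_{i=1}^nW_0\Big(\frac{X_i-x}h\Big)\Big[\frac{\delta_i(Q(X_i)-Y_i)_+}{\overline G_n(Y_i)}-pQ(X_i)\Big].\tag{2}$$
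If there are several minimizers, take the one whose coefficient vector has least norm. Set
$$\xi_{n,h}(x)=Q_{x,h}(x)-\frac1{nh^d\ell_n(x)f_n(x)}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)\Big[\hat D_i(Q_{x,h}(X_i))-p-\int\hat R_i\,d\hat b_x\Big].\tag{3}$$

**Choice of the bandwidth.** When $\Omega$ is given, we use
$$\hat\xi_n(x)=\xi_{n,\hat h(x)}(x),\qquad\hat h(x)=\Big(\frac{2v_n(x)\Lambda_n}{nL_n^2}\Big)^\gamma.$$

The second estimator does not involve $\Omega$. Fix $\eta>0$, and let $\bar h_j=(j/n)^\gamma$ for $1\le j\le m=\lfloor\log^2n\rfloor$. Let $\Pi_j$ be the projection of $\mathbb R$ onto the interval with center $\xi_{n,\bar h_j}(x)$ and half-length $(B_K+\eta)L_n\bar h_j^\beta$. Define
$$\xi_n^*(x)=\Pi_m\circ\cdots\circ\Pi_1(0).$$

## 3. Assumptions and Main Results

Let $\mathcal P$ be the set of laws satisfying the following conditions.

**A1.** $C$ is independent of $(T,X)$, $G$ is continuous, and $\overline G(\sup_{\mathcal X}\xi)>0$.

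**A2.** On $\mathcal X$, the covariate $X$ has a continuous positive density $\ell$.

**A3.** $F(t|x)$ is continuous on $\mathbb R\times\mathcal X$. In a neighborhood of the graph of $\xi$, it has a derivative $f(t|x)$ in $t$ that is positive and jointly continuous.

**A4.** $0<L:=[\xi]_{\mathcal X}<\infty$.

**Comments on the assumptions.** In [18], the right endpoint of $T$ must be smaller than that of $C$. Assumption A1 asks only for follow-up beyond the quantile. Smoothness of order $\beta$ is required of $\xi$ alone. The continuity of $f$, which Theorem 1 of [18] does not assume, serves to obtain the exact constant. The estimators use $\beta$, but not $L$, $\ell$, $F$ or $G$.

Define
$$v(x)=\frac{(1-p)^2}{\ell(x)f^2(\xi(x)|x)}\int_{-\infty}^{\xi(x)}\frac{F(dt|x)}{\overline F^2(t|x)\overline G(t)},\qquad r_n(x)=L^{d\gamma}\Big(\frac{2v(x)\Lambda_n}n\Big)^{\beta\gamma}.$$
An *estimator* $\check\xi$ is a sequence of jointly measurable functions $\check\xi_n(x;Z_1,\dots,Z_n)$. Its asymptotic error on $\Omega$ is
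$$\mathcal E_\Omega(\check\xi)=\limsup_{n\to\infty}\ \sup_{x\in\Omega}\frac{|\check\xi_n(x)-\xi(x)|}{r_n(x)}.$$

The first result is a bound that is uniform in the bandwidth.

**Proposition 1.** *Assume A1–A4 and let $c_0>0$. Almost surely, uniformly in $x\in\Omega$ and $(c_0\Lambda_n/n)^\gamma\le h\le(\log^2n/n)^\gamma$,*
$$|\xi_{n,h}(x)-\xi(x)|\le(B_KL+o(1))h^\beta+\|K\|_2\Big(\frac{2v(x)\Lambda_n}{nh^d}\Big)^{1/2}.$$

**Theorem 1.** *Under A1–A4,*
$$\mathcal E_\Omega(\hat\xi)\le B_K+\|K\|_2\quad a.s.$$
*For every $\eta>0$ there is a kernel, depending only on $(\beta,d,\eta)$, with $B_K+\|K\|_2\le\kappa+\eta$. If $\beta\le1$, one can take $\eta=0$, and*
$$\kappa=\Big(\frac{(d+\beta)(d+2\beta)}{2\beta^2V_d}\Big)^{\beta\gamma},\tag{4}$$
*where $V_d$ is the volume of the unit ball.*

The lower bounds hold already on small subfamilies of $\mathcal P$. Let $P_0$ be any law satisfying A1–A3 under which $T$ is independent of $X$, with df $F_0$. For $L_0,\eta>0$, let $\mathcal P_0$ consist of the laws in $\mathcal P$ that have the same laws of $X$ and $C$ as $P_0$ and satisfy
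$$L\le L_0,\qquad\sup_{t\in\mathbb R,\,x\in\mathcal X}|F(t|x)-F_0(t)|\le\eta.$$

**Theorem 2.** *For every nonempty compact $\Omega\subset(0,1)^d$, every such $P_0,L_0,\eta$, and every estimator $\check\xi$, there is a law in $\mathcal P_0$ under which*
$$\mathcal E_\Omega(\check\xi)\ge\kappa-\eta\quad a.s.$$

Thus $\kappa$ is the almost sure minimax constant on every such $\Omega$. Knowledge of $\ell$, $G$ and $L_0$ does not reduce it.

**Corollary 1.** *The following statements are equivalent.*

(i) *Some estimator satisfies $\sup_\Omega|\check\xi_n-\xi|=O((\log\log n/n)^{\beta/(2\beta+d)})$ a.s. under every law in $\mathcal P$.*

(ii) *There is $M<\infty$ such that $N(e)\le|\log e|^M$ for all small $e$.*

**Remark 1.** In particular, for $d=1$ and $\beta=2$, no estimator has the rate $(\log\log n/n)^{2/5}$ on an interval throughout $\mathcal P$. The unfavorable conditional laws have the same support as $F_0$, so imposing the endpoint condition of [18] does not change this conclusion.

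**Remark 2.** In the Lipschitz case $d=\beta=1$, the optimal bound is $\kappa r_n(x)=(3Lv(x)\Lambda_n/n)^{1/3}$. It is always of smaller order than the bound in Theorem 1 of [18]. Some examples follow.

| $\Omega$ | Equivalent of $\Lambda_n$ |
|---|---|
| a finite set | $\log\log n$ |
| $\{1/2\}\cup\{1/2+2^{-j}:j\ge2\}$ | $2\log\log n$ |
| a middle-thirds Cantor set | $\frac{\log2}{3\log3}\log n$ |
| an interval | $\frac13\log n$ |

The last theorem concerns estimators that are not tuned to $\Omega$.

**Theorem 3.** (i) *Under A1–A4, for each nonempty compact $\Omega\subset(0,1)^d$,*
$$\mathcal E_\Omega(\xi^*)\le2^{d\gamma}(B_K+\|K\|_2+\eta)\quad a.s.$$

(ii) *Suppose that $\check\xi_n(x)-\xi(x)=o_P((\log n/n)^{\beta\gamma})$ at each $x\in(0,1)^d$, under each law in $\mathcal P_0$. If $\Omega$ has nonempty interior, then under some law in $\mathcal P_0$,*
$$\mathcal E_\Omega(\check\xi)\ge2^{d\gamma}\kappa-\eta\quad a.s.$$

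**Remark 3.** An estimator with $\mathcal E_{\{x\}}<\infty$ a.s. for all $x$ and all laws in $\mathcal P$ satisfies the hypothesis of (ii). Hence the infimum of the constants that one estimator can guarantee, for all these compact sets and all laws in $\mathcal P$, is exactly $2^{d/(2\beta+d)}\kappa$.

## 4. Applications

### 4.1. Prediction

A new subject with covariate $x\in(0,1)^d$ survives beyond $\xi_n^*(x)$ with conditional probability $\overline F(\xi_n^*(x)|x)$. By A3, this differs from the nominal level $1-p$ by
$$(f(\xi(x)|x)+o(1))\,|\xi_n^*(x)-\xi(x)|.$$
Under A1–A4, Theorem 3(i) therefore gives two almost sure guarantees for the same predictor. Its coverage error is $O((\log\log n/n)^{\beta\gamma})$ at each fixed $x$, and $O((\log n/n)^{\beta\gamma})$ uniformly on each compact subset of $(0,1)^d$.

### 4.2. Almost sure bands

Let $\hat r_n$ be $r_n$ with $L_n,v_n$ in place of $L,v$. Theorem 1 and Lemma 1 below give the following.

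**Corollary 2.** *Assume A1–A4 and $B_K+\|K\|_2<\kappa+\eta$. Almost surely, for all large $n$, the band $\hat\xi_n(x)\pm(\kappa+\eta)\hat r_n(x)$ contains $\xi(x)$ for every $x\in\Omega$.*

By Theorem 2, no band of half-width $(\kappa-\eta)\hat r_n$ has this property throughout $\mathcal P$, whatever its center.

## 5. Auxiliary Results and Proofs

The letter $M$ denotes finite constants that do not depend on $n$, $x$ or $h$. Under A1–A4 we can fix $\tau>\max_{\mathcal X}\xi$ with $\mathbb P(Y>\tau)>0$. The laws of $T$ and $C$ give no ties on $\{X\in\mathcal X\}$ or elsewhere, since $G$ is continuous, and the standard Kaplan-Meier bound (Földes and Rejtő [10]) reads
$$\sup_{t\le\tau}|G_n(t)-G(t)|=O\big((\log n/n)^{1/2}\big)\quad\text{a.s.}\tag{5}$$

Write $f(x)=f(\xi(x)|x)$ and
$$b_x(t)=\frac{1-p}{1-\min\{F(t|x),p\}},\qquad\sigma^2(x)=(1-p)\int\frac{db_x}{\overline G}=\ell(x)f^2(x)v(x).$$
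By A3 and Pólya's theorem, $x\mapsto F(\cdot|x)$ and $x\mapsto b_x$ are uniformly continuous in the supremum norm. Integration by parts shows that $\sigma^2$ and $v$ are continuous. They are also positive.

### 5.1. Upper bounds

**Lemma 1.** *Almost surely, $L_n\to L$ and, uniformly on $\mathcal X$,*
$$\ell_n\to\ell,\qquad f_n\to f,\qquad\|\hat b_x-b_x\|_\infty\to0,\qquad v_n\to v.$$
*For large $n$, all the measures $d\hat b_x$ are carried by $(-\infty,\tau]$.*

**Proof.** The functions $\mathbb I_U(X)$ and $\mathbb I_U(X)D(t)$, with $U$ a ball intersected with $\mathcal X$ and $t\le\tau$, form bounded VC-subgraph classes. Their empirical means therefore have uniform error $O((\log n/n)^{1/2})$ a.s. Since $|U_x|\ge n^{-1/4}/M$, this and (5) give $\ell_n\to\ell$ and
$$F_n(t|x)=\mathbb P(T\le t\mid X\in U_x)+O(n^{-1/5})$$
uniformly in $x$ and $t\le\tau$.

The oscillation of $\xi$ on $U_x$ is polynomially small, and $f(t|x)$ is bounded below near the graph of $\xi$. Hence $\sup_{\mathcal X}|\tilde\xi_n-\xi|=O(n^{-c})$ for some $c>0$. The statements about $f_n$ and $\hat b_x$ now follow from A3, and the one about $v_n$ follows by integration by parts.

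If $\tilde\xi_n$ is replaced by $\xi$ in $L_n$, the result is at most $L$. It tends to $L$, because the derivatives of order $\nu$ converge at each interior point. The replacement changes $L_n$ by $O(n^{-c}e_n^{-\nu-1})=o(1)$. ∎

Let $\mathcal G$ consist of the constant $1$ and the functions
$$g(Z)=D(Q(X)\wedge\tau)-p-\int R\,d\mu,$$
where $Q$ has degree at most $\nu$ and $\mu$ is a measure of mass at most one on $(-\infty,\tau]$. This class is bounded and, by right continuity, pointwise separable. It is built from sums and a closed convex hull of bounded VC-subgraph classes. Its uniform entropy integral is therefore finite [20, Theorems 2.6.7 and 2.6.9].

**Lemma 2.** *Let $W$ be Hölder continuous with compact support, and let $\varepsilon>0$. Put $g_{x,h}=W((X-x)/h)\,g$ and $s^2=h^{-d}\mathbb Eg_{x,h}^2$. Almost surely, for all large $n$,*
$$\Big|\sum_{i\le n}\big(g_{x,h}(Z_i)-\mathbb Eg_{x,h}\big)\Big|\le(s+\varepsilon)(2nh^d\Lambda_n)^{1/2}$$
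*simultaneously for $g\in\mathcal G$, $x\in\Omega$ and $n^{-\gamma}\le h\le(\log^2n/n)^\gamma$.*

**Proof.** Consider a separable class of functions of an observation. Let $S_m$ be the supremum over the class of the absolute centered sums of $m$ observations. Suppose the centered functions are bounded by $b$ and have variances at most $\varsigma^2$. Bousquet's inequality [4] states that, for $\lambda\ge0$,
$$\log\mathbb Ee^{\lambda(S_n-\mathbb ES_n)}\le Vb^{-2}(e^{\lambda b}-1-\lambda b),\qquad V=n\varsigma^2+2b\,\mathbb ES_n.$$
Since $(S_m)$ is a submartingale, Doob's inequality gives
$$\mathbb P\Big(\max_{m\le n}S_m\ge\mathbb ES_n+y\Big)\le\exp\Big(-\frac{y^2}{2V+2by/3}\Big).\tag{6}$$

Fix $q>1$ and let $n_k=\lfloor q^k\rfloor$. The bandwidths that occur for $n_{k-1}<n\le n_k$ are covered by $O(\log k)$ intervals $[t,qt]$ with $t\ge n_k^{-\gamma}$. Cover $\Omega$ by $N(n_k^{-\gamma})$ balls of radius $n_k^{-\gamma}$. Since $s$ is bounded, there is a fixed finite set of positive levels such that each $s$ has a level $s_0$ with $s<s_0\le s+\varepsilon/2$.

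Fix a ball, an interval and a level, and consider the corresponding functions $g_{x,h}$ with $s<s_0$. They have the envelope $M\mathbb I_{\{|X-a|\le Mt\}}$, where $a$ is the center of the ball. The factors $W((\cdot-x)/h)$ have polynomial covering numbers in the supremum norm, uniformly in the ball and the interval. The uniform entropy integral relative to the envelope is thus bounded.

By [20, Theorem 2.14.1], $\mathbb ES_{n_k}$ is at most a constant times $n_k^{1/2}$, times this integral, times the $L^2$ norm of the envelope. So $\mathbb ES_{n_k}\le M(n_kt^d)^{1/2}$.

Take $y=qs_0(2n_k(qt)^d\Lambda_{n_k})^{1/2}$. Then $\mathbb ES_{n_k}=o(y)$ and $y=o(n_kt^d)$. For large $k$, the bound (6) is therefore at most $e^{-q\Lambda_{n_k}}$. Summing over balls, intervals and levels gives
$$M(\log k)N(n_k^{-\gamma})e^{-q\Lambda_{n_k}}\le Mk^{-q}\log k,$$
which is summable.

Finally, $N(e/2)\le MN(e)$ implies $\Lambda_{n_k}/\Lambda_{n_{k-1}}\to1$. The Borel-Cantelli lemma, with $q$ close enough to $1$, completes the proof. ∎

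In the bandwidth range of Proposition 1,
$$(\Lambda_n/(nh^d))^{1/2}\le Mh^\beta.\tag{7}$$
Moreover, replacing $G$ by $G_n$ changes $(nh^d)^{-1}\sum_ig_{x,h}(Z_i)$ by
$$O\big((\log n/n)^{1/2}\big)=o(h^\beta),\tag{8}$$
uniformly. This follows from (5) and from Lemma 2 applied to $|W|$ and $g=1$.

**Lemma 3.** *Almost surely, uniformly in the range of Proposition 1,*
$$\sup_{u\in\mathbb B_K}|Q_{x,h}(x+hu)-\xi(x+hu)|=O(h^\beta).$$

**Proof.** Let $\phi$ be the vector of monomials of degree at most $\nu$, and let $Q_x^0$ be the Taylor polynomial of $\xi$ at $x$ of that degree. Write
$$Q(z)=Q_x^0(z)+h^\beta y\cdot\phi((z-x)/h).$$
As a function of $y$, the criterion (2) divided by $nh^{d+2\beta}$ has the subgradient
$$\Gamma(y)=\frac1{nh^{d+\beta}}\sum_i(W_0\phi)\Big(\frac{X_i-x}h\Big)\big[\hat D_i(Q(X_i))-p\big].$$

Restrict $y$ to any fixed ball. For large $n$, Lemma 2, (1), (7), (8) and the mean value theorem give
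$$|\Gamma(y)-\Sigma y|\le M_1,\qquad\Sigma=\int W_0(u)\phi(u)\phi(u)^\top\ell(x+hu)\bar f(u)\,du,$$
where $\bar f(u)$ is a value of the conditional density near the graph of $\xi$. The least eigenvalue of $\Sigma$ is at least $1/M_2$. Neither $M_1$ nor $M_2$ depends on the chosen ball.

Thus $\Gamma(y)\cdot y>0$ whenever $|y|=2M_1M_2$. By convexity, minimizers exist and all satisfy $|y|\le2M_1M_2$. The Taylor remainder is $O(h^\beta)$, so the lemma follows. ∎

**Proof of Proposition 1.** We first compute a variance. For $z\in\mathcal X$, integrating $R$ directly gives
$$D(\xi(z))-p-\int R\,db_z=D(\xi(z))b_z(Y)-\int_{-\infty}^Y\frac{db_z}{\overline G}=\int_{-\infty}^{\xi(z)}\frac{b_z}{\overline G}\,d\mathcal M_z,\tag{9}$$
where
$$\mathcal M_z(t)=\delta\mathbb I_{\{Y\le t\}}-\int_{-\infty}^{t\wedge Y}\frac{F(du|z)}{\overline F(u|z)}.$$
Given $X=z$, this is the usual counting process martingale. The conditional second moment of (9) is therefore
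$$\int_{-\infty}^{\xi(z)}\frac{b_z^2(t)}{\overline G(t)}F(dt|z)=\sigma^2(z).$$

Let $g\in\mathcal G$ correspond to $Q=Q_{x,h}$ and $d\mu=d\hat b_x$. In the expectations below, $g$ is held fixed. This is legitimate because Lemma 2 is uniform over $\mathcal G$.

The paths of $R$ have uniformly bounded variation on $(-\infty,\tau]$. By Lemma 1, $\int R\,d(\hat b_x-b_z)\to0$ uniformly for $z\in x+h\mathbb B_K$. By Lemma 3, for the same $z$,
$$\mathbb E\big[(D(Q(z))-D(\xi(z)))^2\mid X=z\big]\le M|F(Q(z)|z)-p|\to0.$$
Hence, with $W=K$,
$$s^2=\ell(x)\sigma^2(x)\|K\|_2^2+o(1).$$

By (1), Lemma 3 and the continuity in A2 and A3,
$$\begin{aligned}h^{-d}\mathbb Eg_{x,h}&=\int K(u)\ell(x+hu)\big[F(Q(x+hu)|x+hu)-p\big]du\\&=\ell(x)f(x)\Big[Q(x)-\int K(u)\xi(x+hu)\,du\Big]+o(h^\beta).\end{aligned}$$
This mean and the stochastic term are both $O(h^\beta)$. So replacing $\ell_nf_n$ by $\ell f$ in (3) costs $o(h^\beta)$. Lemma 2, (7) and (8) now give
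$$\Big|\xi_{n,h}(x)-\int K(u)\xi(x+hu)\,du\Big|\le\|K\|_2\Big(\frac{2v(x)\Lambda_n}{nh^d}\Big)^{1/2}+o(h^\beta).$$
The integral differs from $\xi(x)$ by at most $B_KLh^\beta$. ∎

The next lemma is the form of Donoho's duality [7] that we need.

**Lemma 4.** *The constant $\kappa$ is finite, and the following hold for every $\eta>0$.*

(i) *Some kernel satisfies $B_K+\|K\|_2\le\kappa+\eta$.*

(ii) *There is a smooth, compactly supported $\psi$ with $[\psi]<1$, $\|\psi\|_2<1$ and $\psi(0)>\kappa-\eta$. If $\beta$ is an integer, $\psi$ can be chosen to equal a polynomial of degree at most $\nu$ near $0$.*

**Proof.** On a ball $\mathbb B$, Taylor's formula and the equivalence of norms on polynomials give
$$\|u\|_{C^\nu(\mathbb B)}\le M\big([u]_{\mathbb B}+\|u\|_{L^2(\mathbb B)}\big),\tag{10}$$
with $M$ depending on the radius but not on the center. Thus $\kappa<\infty$.

(i) Define $\kappa_\rho$ like $\kappa$, with both constraints restricted to $\mathbb B(0,\rho)$. By (10), the Arzelà-Ascoli theorem and a diagonal argument, $\kappa_\rho\downarrow\kappa$ as $\rho\to\infty$.

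On that ball, consider pairs $(u_1,u_2)$ with the seminorm $\max\{[u_1],\|u_2\|_2\}$. The functional $(u,u)\mapsto u(0)$ has norm $\kappa_\rho$ on the diagonal. A Hahn-Banach extension gives
$$u(0)=\lambda(u)+\int K_0u,\qquad|\lambda(u)|\le B_0[u]_{\mathbb B(0,\rho)},\qquad B_0+\|K_0\|_2\le\kappa_\rho,$$
with $K_0$ supported in the ball.

Convolve $K_0$ with a smooth, compactly supported approximate identity of width $e$ whose moments of orders $1,\dots,\nu$ vanish. The result $K$ satisfies $B_K\le B_0+O(e^\beta)$ on $\mathbb B(0,\rho+1)$, and $\|K\|_2\to\|K_0\|_2$ as $e\to0$.

(ii) Start with a nearly extremal $\psi$. By (10), its derivatives up to order $\nu$ are bounded. Multiply it by $\chi(\cdot/\rho)$, where $\chi$ is a smooth cutoff with values in $[0,1]$ and $\chi(0)=1$. By Leibniz's rule, the seminorm increases by at most $O(\rho^{-\alpha})$. Convolution with a narrow smooth probability density then makes $\psi$ smooth. It increases neither constraint and changes $\psi(0)$ arbitrarily little.

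Suppose that $\beta$ is an integer, and let $Q$ be the Taylor polynomial of $\psi$ at $0$ of degree $\nu$. Take a smooth $\chi_1$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $e>0$ put
$$\chi_e(x)=\chi_1(\log|x|/\log e),\qquad\psi_e=Q+\chi_e\,(\psi-Q).$$
For $|j|\ge1$ we have $|\partial^j\chi_e(x)|\le M|x|^{-|j|}/|\log e|$. For $|j|\le\beta$ we have $|\partial^j(\psi-Q)(x)|\le M|x|^{\beta-|j|}$. Therefore, for $|j|=\nu$,
$$\nabla\partial^j\psi_e=\chi_e\nabla\partial^j\psi+O(1/|\log e|),$$
and so $[\psi_e]\le[\psi]+o(1)$. Also $\psi_e=Q$ near $0$, and $\psi_e\to\psi$ in $L^2$.

In both cases, multiplication by a constant slightly smaller than $1$ makes the two constraints strict. ∎

**Proof of Theorem 1.** By Lemma 1, $\hat h(x)$ is uniformly equivalent to $h(x)=(2v(x)\Lambda_n/(nL^2))^\gamma$. This bandwidth satisfies
$$Lh(x)^\beta=\big(2v(x)\Lambda_n/(nh(x)^d)\big)^{1/2}=r_n(x).$$
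Since $\Lambda_n=O(\log n)$, Proposition 1 applies and gives the bound. Lemma 4(i) supplies the kernel.

For $\beta\le1$, let $\kappa'$ be the right side of (4), and let $\psi(u)=(\kappa'-|u|^\beta)_+$. Then $[\psi]\le1$, and polar integration gives $\|\psi\|_2=1$. Hence $\kappa\ge\kappa'$. For $K=\psi/\int\psi$,
$$B_K\le\int K(u)|u|^\beta du=\kappa'-\frac1{\int\psi}=\kappa'-\|K\|_2.$$
Every kernel satisfies $\kappa\le B_K+\|K\|_2$ by the Cauchy-Schwarz inequality. Thus $\kappa=\kappa'=B_K+\|K\|_2$. ∎

**Proof of Theorem 3(i).** The projection $\Pi$ onto an interval $I$ satisfies
$$|\Pi y-z|\le\max\{|y-z|,\operatorname{dist}(z,I)\}.\tag{11}$$
Let $j_0=\lceil v(x)\Lambda_n/(2L^2)\rceil$ and $y_j=\|K\|_2(2v(x)\Lambda_n/(n\bar h_j^d))^{1/2}$.

By Proposition 1 and Lemma 1, the following hold for large $n$, uniformly on $\Omega$. For each $j\ge j_0$, the distance from $\xi(x)$ to the $j$th interval is at most $y_j\le y_{j_0}$. Every point of the $j_0$th interval is within
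$$(2B_K+\eta+o(1))L\bar h_{j_0}^\beta+y_{j_0}$$
of $\xi(x)$. By (11), the later projections preserve this bound. Both $2L\bar h_{j_0}^\beta$ and $y_{j_0}/\|K\|_2$ are equivalent to $2^{d\gamma}r_n(x)$, which proves the claim. ∎

### 5.2. Lower bounds

Let $\psi$ be as in Lemma 4(ii), or a rescaling $t^\beta\psi(\cdot/t)$ of such a function. Let it be supported in $\mathbb B(0,\rho_1)$. Choose $0<\rho_0<\rho_1$ so that, if $\beta$ is an integer, $\psi$ is a polynomial of degree at most $\nu$ on $\mathbb B(0,\rho_0)$.

We call $h^\beta\psi((\cdot-a)/h)$ a *bump* of width $h$. Its *ball* is $\mathbb B(a,\rho_1h)$ and its *core* is $\mathbb B(a,\rho_0h)$.

**Lemma 5.** *There is $\rho_2>4\rho_1$ with the following property. Suppose that bumps are arranged in levels $k\ge1$ of widths $w_k$, such that*

* *$w_k/w_{k+1}\ge\rho_2$;*
* *the centers in level $k$ are $\rho_2w_k$-separated;*
* *for any two bumps of different levels, the smaller ball either misses the larger ball or lies in its core.*

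*Then the sum of all the bumps, with arbitrary signs, has seminorm at most $1$.*

**Proof.** The series converges in $C^\nu$, so it suffices to treat finite sums. If $\beta$ is an integer, then at each point at most one bump has a nonzero derivative of order $\beta$. The seminorm is then at most $[\psi]$.

Otherwise $\alpha<1$. Let $u_k$ be the sum over level $k$, and put $t_k=|x-y|/w_k$. For $|j|=\nu$ and large $\rho_2$,
$$\frac{|\partial^ju_k(x)-\partial^ju_k(y)|}{|x-y|^\alpha}\le\min\{[\psi],\,Mt_k^{1-\alpha},\,Mt_k^{-\alpha}\}.$$
The last two bounds follow from the boundedness of the derivatives of $\psi$. The first is immediate unless $x$ and $y$ lie in different balls, and in that case it follows from the third.

At most one $t_k$ lies in $(\rho_2^{-1/2},\rho_2^{1/2})$. The sum over $k$ is therefore at most $[\psi]+M\rho_2^{-\min(\alpha,1-\alpha)/2}$, which is less than $1$ for large $\rho_2$. ∎

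We next perturb $P_0$. Let $t_0$ be the $p$-quantile of $F_0$, and let $H_0=-\log\overline F_0$. For $t_1<t_0$ close to $t_0$, put
$$k_0(t)=\frac{\mathbb I_{\{t\le t_1\}}}{\overline F_0(t)\overline G(t)},\qquad I=\int k_0\,dH_0,\qquad\lambda(\theta)=\frac{H_0(t_0+\theta)-H_0(t_0)}I.$$
For small real $\theta$, let $F_\theta$ have hazard measure $(1-\lambda(\theta)k_0)\,dH_0$. Its cumulative hazard at $t_0+\theta$ is $H_0(t_0)$, so its $p$-quantile is $t_0+\theta$. For a small continuous function $\theta(\cdot)$, let $P_\theta$ be obtained from $P_0$ by setting $F(\cdot|x)=F_{\theta(x)}$.

Given $x_*\in\Omega$, let $v_0$ be the value of $v(x_*)$ under $P_0$, and define
$$h_n=\Big(\frac{2v_0\Lambda_n}{nL_0^2}\Big)^\gamma,\qquad\bar r_n=L_0h_n^\beta,\qquad u_{n,a}=\bar r_n\,\psi\Big(\frac{\cdot-a}{h_n}\Big).$$

**Lemma 6.** *Let $c>\|\psi\|_2^2$ and $\varepsilon>0$. One can choose $t_1$, a ball $U\subset\mathcal X$ centered at $x_*$, and $\theta_0>0$ with the following properties.*

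(i) *If $|\theta|\le\theta_0$, then $P_\theta$ satisfies A1–A3. Moreover $\xi=t_0+\theta$, $\sup|F-F_0|\le\varepsilon$, and $v\le(1+\varepsilon)v_0$ on $U$.*

(ii) *Let $u=u_{n,a}$ be supported in $U$, let $|\theta\pm u|\le\theta_0$, and let $1\le q\le\log n$. Write $P^\pm$ for the laws of $n$ observations under $P_{\theta\pm u}$ given the covariates. Write $\Delta(m)$ for their log-likelihood ratio on the first $m$ observations.*

*For large $n$, outside a covariate event of probability at most $\exp(-n^{\beta\gamma})$ that does not depend on $\theta$, we have, uniformly in $a$ and $\theta$,*
$$\int\min(dP^+,dP^-)\ge e^{-(c+o(1))\Lambda_n},\tag{12}$$
$$P^\pm\big(|\Delta(n)|>(4c+\varepsilon)\Lambda_n\big)=o(1),\tag{13}$$
$$P^\pm\big(|\Delta(\lfloor n/q\rfloor)|>\varepsilon\Lambda_n\big)\le e^{-2\Lambda_n}\quad\text{if $q$ exceeds a fixed constant}.\tag{14}$$

**Proof.** For $t>t_1$ we have $\overline F_\theta(t)=e^{\lambda(\theta)I}\overline F_0(t)$. Part (i) follows from this and from continuity in $\theta$.

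The log-likelihood of $(Y,\delta)$ under $F_\theta$ relative to $F_0$ is
$$\delta\log(1-\lambda(\theta)k_0(Y))+\lambda(\theta)\int_{-\infty}^Yk_0\,dH_0.$$
Its derivative in $\theta$ is bounded, and is continuous at $0$ uniformly in $(Y,\delta)$. By the martingale variance formula, the Fisher information at $0$ is
$$J=\lambda'(0)^2\int k_0^2\,\overline F_0\overline G\,dH_0=\frac{F_0'(t_0)^2}{(1-p)^2I}.$$
Thus $J\ell(x_*)v_0\to1$ as $t_1\uparrow t_0$.

Fix a small $\varepsilon'>0$. The $i$th summand of $\Delta(n)$ is bounded by $M|u(X_i)|$. For small $\theta_0$, its conditional variance is at most $4(1+\varepsilon')Ju(X_i)^2$.

Note that $n\bar r_n^2h_n^d=2v_0\Lambda_n$, and that $nh_n^d\ge n^{2\beta\gamma}$ for large $n$. For small $U$, Bernstein's inequality shows that, outside an event of the stated probability,
$$\sum_{i\le n}u(X_i)^2\le2(1+\varepsilon')\ell(x_*)v_0\|\psi\|_2^2\Lambda_n,\qquad\sum_{i\le n/q}u(X_i)^2\le\frac{M\Lambda_n}q.\tag{15}$$
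Taking $t_1$ close to $t_0$ and $\varepsilon'$ small, we obtain $V:=\operatorname{Var}^-\Delta(n)\le8c\Lambda_n$.

Let $\varphi(t)=\log\mathbb E^-e^{t\Delta(n)}$ for $0\le t\le1$. Exponential tilting changes the density of each observation by a factor $1+O(\bar r_n)$. Hence $\varphi''=(1+o(1))V$ uniformly on $[0,1]$. Since $\varphi(0)=\varphi(1)=0$, it follows that
$$\varphi(\tfrac12)=-(1+o(1))\frac V8,\qquad\varphi'(\tfrac12)=o(V),\qquad|\varphi'(0)|,\ |\varphi'(1)|=(1+o(1))\frac V2.$$
The last relation and Chebyshev's inequality give (13).

Let $\mathbb E_{1/2}$ denote expectation under the law tilted at $t=1/2$. Then
$$\int\min(dP^+,dP^-)=e^{\varphi(1/2)}\,\mathbb E_{1/2}e^{-|\Delta(n)|/2}.$$
Since $\mathbb E_{1/2}|\Delta(n)|\le o(V)+O(V^{1/2})=o(\Lambda_n)$, Jensen's inequality gives (12).

Finally, the same calculation and (15) show that $\Delta(\lfloor n/q\rfloor)$ has mean $O(\Lambda_n/q)$ under either law. For large $q$, Hoeffding's inequality bounds the probability in (14) by $2\exp(-\varepsilon^2q\Lambda_n/M)$. ∎

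In the two proofs below, $\theta$ is a sum of functions $\pm u_{n,a}$ supported in $U$ and arranged as in Lemma 5. The first sample size is so large that $|\theta|\le\theta_0$ for every choice of signs. The ratios of successive widths are large and tend to infinity. Consequently, the levels after the one with sample size $n$ contribute $o(\bar r_n)$ uniformly.

Such a $\theta$ is nonzero and vanishes on an open subset of $\mathcal X$, so it is not a polynomial there. Thus $0<L\le L_0$. For $\varepsilon\le\eta$ we obtain
$$P_\theta\in\mathcal P_0,\qquad r_n(x)\le(1+\varepsilon)\bar r_n\quad(x\in U).\tag{16}$$

**Proof of Theorem 2.** Take $\psi$ from Lemma 4(ii), with $\psi(0)$ close to $\kappa$. Choose $c>\|\psi\|_2^2$ and a small $\varepsilon$ with $c+2\varepsilon<1$.

*Step 1: sample sizes and centers.* Put
$$\zeta=\limsup_n\frac{\log N(n^{-\gamma})}{\log\log n}\in[0,\infty],$$
and restrict $n$ to a sequence along which the ratio tends to $\zeta$. If $\zeta=\infty$, let $\mathcal N_n=\{n\}$. Otherwise put $q=\lceil\log\log n\rceil$ and
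$$\mathcal N_n=\{nq^j:j\ge0\}\cap[n,n^2].$$
In the second case $\log|\mathcal N_n|\sim\log\log n$, and for $n'\in\mathcal N_n$,
$$\log N(n^{-\gamma})\le\log N(n'^{-\gamma})\le(\zeta+o(1))\log\log n.$$
In both cases, therefore, $\Lambda_{n'}\sim\Lambda_n$ uniformly in $n'\in\mathcal N_n$.

We build *stages*, indexed by a sparse subsequence of these $n$. Stage $n$ has a set of centers $A_n\subset\Omega$. For each $n'\in\mathcal N_n$ it has one level, consisting of the functions $u_{n',a}$ with $a\in A_n$. We require
$$\log(|A_n|\,|\mathcal N_n|)\sim\Lambda_n.\tag{17}$$

If $\zeta=0$, take any $x_*\in\Omega$ and let $A_n=\{x_*\}$.

If $\zeta>0$, take maximal $n^{-\gamma}$-separated subsets of $\Omega$. Their sizes are comparable to $N(n^{-\gamma})$. Along a subsequence, their uniform distributions converge weakly. Let $x_*$ be a point in the support of the limit. For large $n$, each fixed ball around $x_*$ contains a proportion of these points that is bounded away from zero.

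At each stage, choose a ball around $x_*$ that lies in $U$ and misses the balls of all earlier stages. Keep the points in the concentric ball of half the radius. Thin them to a $\rho_2h_n$-separated set, which loses a factor $O(\Lambda_n^{d\gamma})$. Delete the center, if there is one, whose closed ball of radius $\rho_1h_n$ contains $x_*$. The remaining set is $A_n$. Taking $n$ large enough at each stage gives (17).

In either construction, bumps whose balls meet are concentric, and their width ratios can be made as large as needed. So Lemma 5 applies. Give all the bumps independent uniform signs, and draw the data from $P_\theta$.

*Step 2: some sign is guessed wrongly.* Consider the level with sample size $n'$. Guess the sign at $a$ to be the sign of
$$\check\xi_{n'}(a)-t_0-(\text{the sum of the earlier levels at }a),$$
with a fixed rule at zero. A wrong guess implies
$$|\check\xi_{n'}(a)-\xi(a)|\ge(\psi(0)-o(1))\bar r_{n'}.\tag{18}$$

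Let $\mathcal F$ be generated by all the covariates, all the signs outside this level, and the first $n'/q$ observations. For the first level of a stage, include no responses. The correctness of all previous guesses in the stage is $\mathcal F$-measurable.

The bumps in the level have disjoint supports, so the likelihood factorizes. Given $\mathcal F$, the pairs formed by a sign and the remaining observations in its ball are therefore independent over $a$. The sign at $a$ has log-odds $\Delta_a(n'/q)$, computed as in Lemma 6 with the other levels as background. For a first level, the log-odds are zero.

Call the level *regular* if, for all its centers, the covariates lie outside the exceptional event of Lemma 6 and the log-odds are at most $\varepsilon\Lambda_{n'}$ in absolute value. This event belongs to $\mathcal F$. By (14) and (17), the probabilities of irregularity sum to $o(1)$ over the stage.

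At a regular level, (12) shows that the Bayes error for each sign is at least
$$\tfrac12e^{-\varepsilon\Lambda_{n'}}e^{-(c+o(1))\Lambda_{n'}}\ge e^{-(c+2\varepsilon)\Lambda_n}.$$
By conditional independence, any rule guesses all the signs of the level correctly with conditional probability at most $\exp(-|A_n|e^{-(c+2\varepsilon)\Lambda_n})$. Iterating over the levels gives
$$\mathbb P(\text{no wrong guess in stage }n)\le\exp\big(-|A_n||\mathcal N_n|e^{-(c+2\varepsilon)\Lambda_n}\big)+o(1).$$
By (17), this tends to zero.

*Step 3: a fixed law.* It follows that, almost surely under the joint law of the signs and the data, infinitely many stages contain a wrong guess. By Fubini's theorem, this holds almost surely for some fixed choice of signs. For that law, (16) and (18) give $\mathcal E_\Omega(\check\xi)\ge\psi(0)/(1+\varepsilon)$. Our choices can make this at least $\kappa-\eta$. ∎

**Proof of Corollary 1.** Condition (ii) is equivalent to $\zeta<\infty$. In that case Theorem 1 gives (i). If $\zeta=\infty$, the sample sizes used in the preceding proof satisfy $\Lambda_n/\log\log n\to\infty$. Then (18), which holds infinitely often, contradicts (i). ∎

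**Proof of Theorem 3(ii).** Replace the function of Lemma 4(ii) by $t^\beta\psi(\cdot/t)$ with $t=2^{-2\gamma}$. Now $\|\psi\|_2<1/2$, and $2\psi(0)$ is as close to $2^{d\gamma}\kappa$ as we wish. Choose $c>\|\psi\|_2^2$ and a small $\varepsilon$ with $c':=4c+\varepsilon<1$. Let $x_*$ be an interior point of $\Omega$, and shrink $U=\mathbb B(x_*,d_0)$ so that $U\subset\Omega$. Here $\Lambda_n\sim d\gamma\log n$.

*Step 1: a random function and a random point.* Given $d_{k-1}$, choose $n_k$ very large and let
$$A_k=\rho_2h_{n_k}\mathbb Z^d\cap\mathbb B(0,d_{k-1}/2).$$
We can arrange that $\log|A_k|\sim\Lambda_{n_k}$, that $\rho_1h_{n_k}<d_{k-1}/2$, and that the width ratios are as required above. Then choose $d_k>0$ with
$$d_k\le\rho_0h_{n_k}/k,\qquad n_kd_k^d\le1/k.$$

Draw $a_k$ uniformly from $A_k$, independently over $k$. Put $x_0=x_*$, $x_k=x_{k-1}+a_k$ and $x_\infty=\lim x_k$. Level $k$ is
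$$\sum_{a\in A_k}s_{k,a}\,u_{n_k,\,x_{k-1}+a},$$
with independent uniform signs $s_{k,a}$. Let $\theta^{(k)}$ be the sum of the first $k$ levels, and let $\theta$ be the sum of all of them. All levels after the $k$th are supported in $\mathbb B(x_k,d_k)$, which lies in a core. So Lemma 5 and (16) apply. Draw the data from $P_\theta$.

The first $n_k$ covariates miss $\mathbb B(x_k,d_k)$ with probability $1-o(1)$. Consider the modified experiment in which these $n_k$ observations are drawn from $P_{\theta^{(k)}}$. The joint laws of the construction variables and the observations in the two experiments differ by $o(1)$ in total variation. In the modified experiment, $a_k$ is independent of the observations and all the other construction variables.

*Step 2: most centers are estimated accurately.* Put $y_k=\sum_{j>k}a_j$, so that $|y_k|\le d_k=o(h_{n_k})$. For $a\in A_k$ define
$$z_a=x_{k-1}+a+y_k,\qquad S_a=\frac{\check\xi_{n_k}(z_a)-t_0-\theta^{(k-1)}(z_a)}{\bar r_{n_k}}.$$
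Uniformly in $a$,
$$\frac{\check\xi_{n_k}(z_a)-t_0-\theta(z_a)}{\bar r_{n_k}}=S_a-s_{k,a}\psi(0)+o(1).\tag{19}$$

Apply the hypothesis to each realization of $(\theta,x_\infty)$ and use dominated convergence. Since $z_{a_k}=x_\infty$, we obtain $S_{a_k}-s_{k,a_k}\psi(0)\to0$ in probability. This also holds in the modified experiment, where $a_k$ is uniform and independent of everything else. There, the proportion of $a\in A_k$ with $|S_a-s_{k,a}\psi(0)|>\varepsilon$ therefore tends to zero in probability.

Let $\Delta_a$ be the log-likelihood ratio for $s_{k,a}$ in the modified experiment, and put
$$\mathcal A=\{a\in A_k:S_a\le-\psi(0)+\varepsilon,\ \Delta_a\ge-c'\Lambda_{n_k}\}.$$
Asymptotically, half of the signs are negative. Together with (13), this shows that $|\mathcal A|\ge|A_k|/3$ with probability tending to one.

*Step 3: one of these centers has a positive sign.* Condition on the observations and on all construction variables except the signs of level $k$. This determines $\mathcal A$. The signs of level $k$ are then independent, with log-odds $\Delta_a$. When $|\mathcal A|\ge|A_k|/3$, the conditional probability that they are all negative on $\mathcal A$ is at most
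$$\exp\big(-|A_k|e^{-c'\Lambda_{n_k}}/6\big)\to0.$$

Thus, with probability tending to one, some $a$ has $s_{k,a}=1$ and $S_a\le-\psi(0)+\varepsilon$. The same is true in the original experiment. By (19), the error at the point $z_a\in U$ is then at least $(2\psi(0)-\varepsilon-o(1))\bar r_{n_k}$.

Almost surely, this occurs for infinitely many $k$. By Fubini's theorem and (16), there is a fixed $\theta$ for which
$$\mathcal E_\Omega(\check\xi)\ge\frac{2\psi(0)-\varepsilon}{1+\varepsilon}\quad\text{a.s.}$$
Our choices can make the right side at least $2^{d\gamma}\kappa-\eta$. ∎
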